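# Hierarchical Beamforming: Short Proofs for Fair Rate Allocation and Flow Level Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit two results of Floquet, Combes and Altman on beams arranged in a tree. The first is a closed form for the $\alpha$-fair allocation, $0<\alpha<\infty$. We prove it from one identity between explicit prices and the tangent inequality for concave functions. The second gives the stationary distribution and flow throughput under proportional fairness, for Poisson arrivals and loads in the stability region. We obtain these formulas by counting coin tosses. Insensitivity to the flow size distribution is proved in an appendix.

## 1 Introduction

Large antenna arrays can form narrow beams, which give high data rates, and wide beams, which give coverage. A hierarchical codebook arranges both kinds in a tree (see for instance [11]). Two beams may transmit together unless one is an ancestor of the other, and the scheduler must share time under this constraint.

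Trees of height one correspond to the linear network of the bandwidth sharing literature. For that network, Massoulié and Roberts [9] found the stationary distribution under Proportional Fairness (PF), and Bonald and Massoulié [3] gave the $\alpha$-fair allocation.

General trees were solved by Floquet, Combes and Altman [6]. Their main result, Theorem 1, gives the $\alpha$-fair allocation. Its proof has three stages: it solves the Karush-Kuhn-Tucker conditions inside each beam, reparametrizes the whole feasible polytope by a proposition whose proof is omitted, and solves a dynamic program over subtrees. Their Theorem 2 gives the flow level performance of PF. Its proof unrolls a recursion between normalization constants at rescaled loads, then differentiates the result. We know of no other proof of either theorem for general trees.

In this article we prove both theorems by more direct arguments.

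- For Theorem 1 we exhibit a price for each beam, equal to the sum of the prices of its children. Optimality and uniqueness then follow from one chain of inequalities. No description of the polytope is needed and no optimization subproblem is solved. All $\alpha\in(0,\infty)$ are treated together, including $\alpha=1$, where the recursion of [6] is singular.
- For Theorem 2 we sample the stationary distribution by tossing coins. Normalization is then automatic, and the mean numbers of flows follow by counting tosses.

Several ingredients are borrowed. Certifying optimality by prices is standard [8]; what we add is their explicit form on a tree. The random activation rule in Section 3.3 appears in [6] as a way to implement the allocation. The detailed balance check and the negative binomial series also appear there. Products of conditional negative binomial laws are used in [5] for a different family of distributions on graphs. The passage from balance to insensitivity is classical [4, 12]. We do not revisit the results of [6] on maximal throughput and streaming traffic.

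Section 2 sets up the model. Section 3 treats a fixed population of flows, Section 4 treats elastic traffic, and Section 5 concludes.

## 2 The model

### 2.1 Hierarchical codebook

The beams are the vertices of a finite tree $G=(V,E)$ with root $1$. A set of beams is *admissible* if none of its members is an ancestor of another. Let $\mathcal Z\subset\{0,1\}^V$ be the set of indicator vectors of admissible sets. Under time sharing, the vector $\boldsymbol\gamma$ of fractions of time during which the beams are active ranges over the convex hull $\mathbf{conv}(\mathcal Z)$.

### 2.2 Notations used

We write $\mathcal C(v)$, $\mathcal A(v)$ and $\mathcal D(v)$ for the children, ancestors and descendants of $v$. We set $d(v)=|\mathcal C(v)|$, $\bar{\mathcal A}(v)=\mathcal A(v)\cup\{v\}$ and $\bar{\mathcal D}(v)=\mathcal D(v)\cup\{v\}$. Beam $v$ *covers* the leaves in $\bar{\mathcal D}(v)$, so an admissible set covers each leaf at most once. The unit vectors are denoted by $\mathbf e^v$.

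## 3 Fair rate allocation

### 3.1 The optimization problem

Let $\mathcal K$ be a finite nonempty set of flows. Flow $k$ has a beam $v_k$ and a data rate $r_k>0$. Let $\mathcal K(v)$ be the set of flows of beam $v$, and $n_v=|\mathcal K(v)|$.

An *allocation* is a pair $(\boldsymbol\delta,\boldsymbol\gamma)$ with $\boldsymbol\gamma\in\mathbf{conv}(\mathcal Z)$, $\boldsymbol\delta\ge0$, and $\sum_{k\in\mathcal K(v)}\delta_k=1$ whenever $n_v\geq1$. It is *$\alpha$-fair* [10] if it maximizes

$$
U(\boldsymbol\delta,\boldsymbol\gamma)=\sum_{k\in\mathcal K}f_\alpha(r_k\gamma_{v_k}\delta_k),
\qquad
f_\alpha(x)=\begin{cases}x^{1-\alpha}/(1-\alpha)&\text{if }\alpha\ne1,\\ \ln x&\text{if }\alpha=1,\end{cases}
$$

where $f_\alpha(0)=-\infty$ for $\alpha\ge1$.

If $\bar{\mathcal D}(v)$ contains no flow, its beams serve nobody, and $U$ need not determine their activation. We switch such beams off and delete them, which leaves the achievable throughputs unchanged. Thus every leaf carries a flow. Other beams may be empty.

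### 3.2 The optimal allocation

**Theorem 1** ([6, Theorem 1]). *Let $0<\alpha<\infty$ and $w_k=r_k^{1/\alpha-1}$. Define, from the leaves upwards,*

$$
a_v=\sum_{k\in\mathcal K(v)}w_k,\qquad
b_v=\Big(\sum_{u\in\mathcal C(v)}s_u^\alpha\Big)^{1/\alpha},\qquad
s_v=a_v+b_v,\qquad
\kappa_v^\star=\frac{a_v}{s_v}.
$$

*With the convention above on subtrees without flows, the unique $\alpha$-fair allocation is*

$$
\delta_k^\star=\frac{w_k}{a_{v_k}},\qquad
\gamma_v^\star=\kappa_v^\star h_v,\qquad\text{where}\quad
h_v=\prod_{u\in\mathcal A(v)}(1-\kappa_u^\star).
$$

One pass up the tree and one pass down compute this allocation in $\mathcal O(|V|+|\mathcal K|)$ operations.

The statement in [6] uses the variables $\phi_v=a_v^\alpha$ and $\theta_v=s_v^\alpha/(1-\alpha)$. After this substitution, its recursions for $\kappa_v^\star$ and $\theta_v$ read

$$
\kappa_v^\star=(1+b_v/a_v)^{-1},\qquad
s_v^\alpha=(a_v/s_v)^{1-\alpha}a_v^\alpha+(b_v/s_v)^{1-\alpha}b_v^\alpha,
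$$

with $s_v=a_v$ at the leaves. Both follow from $s_v=a_v+b_v$. So the two statements give the same allocation wherever the formulas of [6] are defined.

### 3.3 Proof of Theorem 1

**Prices.** Since every leaf carries a flow, all $s_v$ and $h_v$ are positive. Give beam $v$ the price $p_v=(s_v/h_v)^\alpha$. If $v$ is not a leaf, each child $u$ has $h_u=h_vb_v/s_v$, so

$$
\sum_{u\in\mathcal C(v)}p_u=\frac{b_v^\alpha}{(h_vb_v/s_v)^\alpha}=p_v .
$$

Hence the price of a beam is the total price of the leaves it covers. An admissible set covers each leaf at most once, so $\mathbf p\cdot\boldsymbol\gamma\le p_1$ on $\mathcal Z$, and therefore on $\mathbf{conv}(\mathcal Z)$.

**Feasibility.** Mark each beam $v$ independently with probability $\kappa_v^\star$, and activate the marked beams that have no marked ancestor. This random set is admissible and has mean $\boldsymbol\gamma^\star$, so $\boldsymbol\gamma^\star\in\mathbf{conv}(\mathcal Z)$. Leaves are always marked, so each leaf is covered exactly once and $\mathbf p\cdot\boldsymbol\gamma^\star=p_1$.

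**Optimality.** For any allocation, let $y_k=\gamma_{v_k}\delta_k$. The function $y\mapsto f_\alpha(r_ky)$ is strictly concave, with derivative $(w_k/y)^\alpha$. At $y_k^\star=w_kh_{v_k}/s_{v_k}$ this derivative is $p_{v_k}$. Therefore

$$
U(\boldsymbol\delta,\boldsymbol\gamma)-U(\boldsymbol\delta^\star,\boldsymbol\gamma^\star)
\;\le\;\sum_{k\in\mathcal K}p_{v_k}(y_k-y_k^\star)
\;\le\;\mathbf p\cdot(\boldsymbol\gamma-\boldsymbol\gamma^\star)\;\le\;0 .
$$

The middle step only adds the terms $p_v\gamma_v$ of the empty beams, on which $\gamma_v^\star=0$. Equality throughout forces $\mathbf y=\mathbf y^\star$, and $\gamma_v=0$ on empty beams. Summing $y_k$ over each beam then gives $\boldsymbol\gamma=\boldsymbol\gamma^\star$, and hence $\boldsymbol\delta=\boldsymbol\delta^\star$. $\square$

### 3.4 Examples

**Proportional Fairness ($\alpha=1$).** Here $\delta_k^\star=1/n_{v_k}$, and for $n_v\ge1$,

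$$
\gamma_v^\star(\mathbf n)=\frac{n_v}{s_v}\prod_{u\in\mathcal A(v)}\frac{b_u}{s_u},
\qquad\text{where}\quad
b_u=\sum_{u'\in\mathcal D(u)}n_{u'},\quad s_u=n_u+b_u. \tag{1}
$$

**Max-Min Fairness ($\alpha\to\infty$).** No simple formula is given for this case in [6]. In our variables it suffices to take $w_k=1/r_k$ and $b_v=\max_{u\in\mathcal C(v)}s_u$, with $b_v=0$ at the leaves.

The resulting allocation is feasible by the marking argument, and the usual bottleneck argument [2] shows that it is max-min fair. Indeed, each flow of beam $v$ has throughput $x_v=h_v/s_v$. A child $u$ has $x_u=x_vb_v/s_u\ge x_v$, with equality when $s_u$ is maximal. So some path from the root through $v$ to a leaf has $x_u\le x_v$ at all its beams. The time shares of the flows on this path sum to $1$, the largest feasible value. A flow of $v$ can thus gain only at the expense of a flow whose throughput is no larger.

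## 4 Flow level performance under proportional fairness

### 4.1 Model

We return to the full tree. Flows arrive at the beams according to independent Poisson processes of rates $\lambda_v>0$. Their sizes are independent and exponential with mean $1$. Flows of beam $v$ have data rate $r_v>0$, and the load of this beam is $\rho_v=\lambda_v/r_v$.

Let $\mathbf N(t)$ count the flows present at each beam. In state $\mathbf n$, each flow of beam $v$ is served at speed $r_v\gamma_v^\star(\mathbf n)/n_v$, with $\gamma_v^\star$ given by (1). So $\mathbf N(t)$ jumps by $\mathbf e^v$ at rate $\lambda_v$ and, if $n_v\ge1$, by $-\mathbf e^v$ at rate $r_v\gamma_v^\star(\mathbf n)$. The flow throughput is $\psi_v=\lambda_v/\mathbb E(N_v(t))$, evaluated in the stationary state.

Define

$$
g_v=1-\sum_{u\in\bar{\mathcal A}(v)}\rho_u,\qquad \bar g_v=g_v+\rho_v .
$$

Then $\bar g_1=1$, and $\bar g_u=g_v$ for each child $u$ of $v$. The stability region of [6] is the set of loads for which all $g_v$ are positive.

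### 4.2 Stationary distribution and flow throughput

**Theorem 2** ([6, Theorem 2]). *Assume $g_v>0$ for all $v$. Then $\mathbf N(t)$ is reversible, with stationary distribution*

$$
\pi(\mathbf n)=\frac1{c(\boldsymbol\rho)}\prod_{v\in V}\binom{s_v}{n_v}\rho_v^{n_v},
\qquad
c(\boldsymbol\rho)=\prod_{v\in V}\frac{\bar g_v}{g_v}.
$$

*In the stationary state,*

$$
\mathbb E(N_v(t))=\rho_v\sum_{u\in\bar{\mathcal D}(v)}\frac{1-d(u)}{g_u},
\qquad
\psi_v=r_v\Bigg[\sum_{u\in\bar{\mathcal D}(v)}\frac{1-d(u)}{g_u}\Bigg]^{-1}.
$$

*The same holds if the flow sizes at each beam follow an arbitrary distribution of mean $1$.*

Any other finite positive mean can be absorbed into $r_v$.

### 4.3 Proof of Theorem 2

**Sampling from $\pi$.** Visit the beams, children before parents. At beam $v$, let $B_v$ be the total number of heads obtained at its descendants. Toss a coin with heads probability $\rho_v/\bar g_v$ until $B_v+1$ tails have appeared, and let $N_v$ be the number of heads. The number of tosses is $S_v+1$, where $S_v=N_v+B_v$. The last toss is a tail, so

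$$
\mathbb P(\mathbf N=\mathbf n)=\prod_{v\in V}\binom{s_v}{n_v}\frac{\rho_v^{n_v}\,g_v^{\,b_v+1}}{\bar g_v^{\,s_v+1}}=\pi(\mathbf n).
$$

The second equality holds because $g_v^{b_v}=\prod_{u\in\mathcal C(v)}\bar g_u^{s_u}$ and $\bar g_1=1$. In particular, $\pi$ is a probability distribution.

**Reversibility.** Removing a flow from beam $v$ multiplies $\binom{s_v}{n_v}$ by $n_v/s_v$. It multiplies $\binom{s_u}{n_u}$ by $b_u/s_u$ for each ancestor $u$, and changes no other binomial coefficient. By (1),

$$
\lambda_v\,\pi(\mathbf n-\mathbf e^v)=r_v\gamma_v^\star(\mathbf n)\,\pi(\mathbf n),\qquad n_v\ge1. \tag{2}
$$

This is detailed balance. The chain is irreducible with bounded rates, so it is reversible and $\pi$ is its unique stationary distribution.

**Expected number of flows.** Let $m_v=\mathbb E(B_v+1)/g_v$. Each tail at $v$ is preceded by a run of $\rho_v/g_v$ heads on average. So the expected numbers of tails, heads and tosses at $v$ are $g_vm_v$, $\rho_vm_v$ and $\bar g_vm_v$. Take expectations in

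$$
B_v+1=1-d(v)+\sum_{u\in\mathcal C(v)}(S_u+1)
$$

and divide by $g_v$, which equals $\bar g_u$ for each child $u$. This gives

$$
m_v=\frac{1-d(v)}{g_v}+\sum_{u\in\mathcal C(v)}m_u=\sum_{u\in\bar{\mathcal D}(v)}\frac{1-d(u)}{g_u}.
$$

The stated formulas are $\mathbb E(N_v)=\rho_vm_v$ and $\psi_v=r_v/m_v$.

**Insensitivity.** Appendix A shows that (2) implies reversibility and the same stationary distribution for arbitrary sizes of mean $1$. The other formulas depend only on $\pi$. $\square$

## 5 Conclusion

The $\alpha$-fair allocation on a tree is optimal because its marginal utilities add up from children to parent. The stationary state of PF is produced by tossing coins from the leaves to the root. These two observations replace the polytope parametrization, the dynamic program and the calculus of normalization constants in the original proofs.

## Appendix A. Proof of insensitivity

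Insensitivity is asserted in [6] without a separate argument. The invariance of $\pi$ follows from (2) by [12, Theorem 2], but we give a direct proof so that nothing rests on that result. It uses two classical ideas, time reversal [7] and approximation of the size distribution [1].

Let $F_v$ be the distribution function of the sizes at beam $v$. The state now also records the residual size of each flow. Let $\nu$ be the law under which the counts follow $\pi$ and, given the counts, the residual sizes are independent with densities $1-F_v$. We show that $\nu$ is invariant and that $\mathbf N(t)$ is reversible under it. There is no other invariant law, since the empty state is reached from every state with positive probability.

Set $W(\mathbf n)=\pi(\mathbf n)\prod_v n_v!\,\lambda_v^{-n_v}$. By (2), the speed of a flow of beam $v$ is

$$
\sigma_v(\mathbf n)=\frac{r_v\gamma_v^\star(\mathbf n)}{n_v}=\frac{W(\mathbf n-\mathbf e^v)}{W(\mathbf n)}>0. \tag{3}
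$$

**Sizes with a density.** Suppose each $F_v$ has a density $q_v$, and start from $\nu$. Give each initial flow an *age*, the amount of data already received, so that its age $y$ and residual size $y'$ have joint density $q_v(y+y')$. Both marginals of this density are $1-F_v$. The size of the flow is $y+y'$.

Fix $T>0$ and attach two numbers to each flow seen during $[0,T]$:

- its *entry* is its arrival time, or its age at time $0$ if it is present then;
- its *exit* is its departure time, or its residual size at time $T$ if it is present then.

The *history* is the unordered collection of triples (beam, entry, exit), where we also record which alternative each entry and exit represents. Densities below are taken with respect to Lebesgue measure, for each value of the discrete data.

Since arrivals are Poisson, the unordered collection of triples (beam $v_i$, entry, size $x_i$) has density

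$$
e^{-T\sum_v\lambda_v}\;W(\mathbf n(0))\prod_i\lambda_{v_i}q_{v_i}(x_i)
$$

on the set where sizes exceed ages. The factorials in $W$ account for the orderings of the initial flows.

We change variables from sizes to exits. A history determines the path $\mathbf n(t)$. It then determines $x_i$, which is the integral of $\sigma_{v_i}(\mathbf n(t))$ over the stay of flow $i$ in $[0,T]$, plus its initial age and final residual size, if any. Conversely, entries and sizes determine exits. For fixed entries, the map from exits to sizes is thus a piecewise affine bijection.

List the flows in order of departure, with those present at time $T$ last. Then $x_i$ does not depend on the exits of later flows, so the Jacobian matrix is triangular. Its $i$-th diagonal entry is the speed $\sigma_i^{\rm out}$ of flow $i$ just before it leaves, or $1$ if it does not leave. The history therefore has density

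$$
e^{-T\sum_v\lambda_v}\prod_i\lambda_{v_i}q_{v_i}(x_i)\;\times\;W(\mathbf n(0))\prod_{i\text{ leaves}}\sigma_i^{\rm out}. \tag{4}
$$

Let $\sigma_i^{\rm in}$ be the speed of flow $i$ just after it arrives. By (3), a departure multiplies $W(\mathbf n(t))$ by $\sigma_i^{\rm out}$ and an arrival divides it by $\sigma_i^{\rm in}$. Hence

$$
W(\mathbf n(0))\prod_{i\text{ leaves}}\sigma_i^{\rm out}=W(\mathbf n(T))\prod_{i\text{ arrives}}\sigma_i^{\rm in}.
$$

The reversal $t\mapsto T-t$ exchanges entries with exits, and so exchanges the two sides of this identity. It preserves Lebesgue measure and every $x_i$. By (4), it preserves the law of the history. In particular, the counts and residual sizes at time $T$ are distributed as the counts and ages at time $0$, that is, according to $\nu$. This proves invariance and reversibility.

**Arbitrary sizes.** Replace each size $X$ by $(1-\varepsilon)X+\varepsilon Y$, where $Y$ is an independent exponential variable of mean $1$. The new sizes have a density and mean $1$. Their residual size laws converge to the original ones as $\varepsilon\to0$. We may therefore couple the systems with the same initial counts and arrival times, so that the initial residual sizes also converge almost surely.

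Fix $T$ and discard later arrivals. Finitely many flows remain, so their speeds are bounded above and away from zero. Their departure times thus stay bounded as $\varepsilon\to0$.

Let $t_i$ be the arrival time of flow $i$, with $t_i=0$ for initial flows, and let $z_i$ be its residual size at that time in the original system. By dominated convergence, any limit point $(t_i')$ of the departure times satisfies

$$
z_i=\int_{t_i}^{t_i'}\sigma_{v_i}(\mathbf n(t))\,dt,
\qquad
\mathbf n(t)=\sum_j\mathbf e^{v_j}\,\mathbf 1\{t_j\le t<t_j'\}.
$$

Since speeds are positive, these equations say that each flow leaves exactly when its transfer is complete. So the departure times converge to those of the original system.

It follows that the state at time $t$ converges almost surely, except at the countably many $t$ where a jump has positive probability. The state thus has law $\nu$ outside this countable set, and at every $t$ by right continuity. So $\nu$ is invariant. By stationarity, the probability of a jump at $t>0$ does not depend on $t$, and is therefore zero. All finite-dimensional distributions of $\mathbf N(t)$ then converge, and reversibility passes to the limit. $\square$
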